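# The Risk-Neutral Complexity of Convex Risk Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many expected value problems, under probability measures of our choice, must be solved to minimize a distribution-invariant convex risk function of bounded convex costs. Only these subproblems are counted, the output is a convex combination of their solutions, the probability space is atomless, and the dimension is unrestricted. The minimax error after $T$ subproblems is the largest risk premium for the average of $T$ fair coins, up to an absolute constant in the scale of the costs. A version for individual problems gives error $O(1/T)$ for risk functions that are Lipschitz in $\mathcal L_1$, including conditional value at risk, whenever an optimal cost has a bounded density. For coherent distribution-invariant risk functions and costs in $[-1,1]$, the minimax error multiplied by $\sqrt T$ tends to the risk, possibly infinite, of a standard normal variable.

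*Key words:* risk measures; stochastic optimization; duality; oracle complexity; convex order

## 1. Introduction

Duality turns a risk-averse optimization problem into a risk-neutral one under another probability measure. That measure is not known in advance. This paper is about the cost of searching for it.

Let $(\Omega,\mathcal F,P)$ be a standard atomless probability space. Costs are elements of $\mathcal L_\infty$, whose norm we denote by $\|\cdot\|$. For a function $\rho\colon\mathcal L_\infty\to\mathbb R$ we use the following conditions, the first four of which go back to Artzner et al. [1].

(A1) **Convexity:** $\rho$ is convex.

(A2) **Monotonicity:** $\rho(X)\le\rho(Y)$ whenever $X\le Y$.

(A3) **Translation equivariance:** $\rho(X+a)=\rho(X)+a$ for real $a$.

(A4) **Positive homogeneity:** $\rho(tX)=t\rho(X)$ for $t>0$.

(A5) **Distribution invariance:** $\rho(X)$ depends only on the law of $X$.

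We call $\rho$ *risk averse* if it satisfies (A1)–(A3) and (A5), and *coherent* if it satisfies (A4) as well. Consider the problem

$$v:=\inf_{z\in S}\rho(F(z)),\tag{1.1}$$

where $S$ is convex, $F\colon S\to\mathcal L_\infty$ is convex in the almost sure order, and $\|F(z)\|\le R$. Ruszczyński and Shapiro [22, §6 and the corrigendum] proved, under a continuity condition, that a solution of (1.1) also solves

$$\operatorname*{Min}_{z\in S}\ \mathbb E[\mu F(z)]\tag{1.2}$$

for a suitable probability density $\mu$. Suppose that a solver for (1.2) is available. Let $e_T(R)$ be the smallest worst-case error in (1.1) that can be guaranteed by calling it $T$ times and forming a convex combination of its answers.

Particular cases have been studied in several fields. For conditional value at risk with tail probability $\alpha$, the question is that of soft margin boosting, and $O(\varepsilon^{-2}\ln(1/\alpha))$ calls give error $\varepsilon$ (Warmuth et al. [24]). Lower bounds of this form appear in Freund [8] and Klein and Young [13]. Ben-Tal et al. [3] reduce robust problems to nominal ones by online learning. For smooth objectives, conditional gradient methods have error $O(1/T)$ (Jaggi [11]). The dependence of first-order methods on the geometry of the feasible set is analyzed by Nemirovsky and Yudin [17], Srebro et al. [23], and Bullins et al. [5]. A separate literature counts samples instead of solver calls (Bartl and Tangpi [2], Levy et al. [15]).

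Our contribution is an answer for all risk-averse functions. Let $\bar\varepsilon_T$ be the average of $T$ independent fair signs, independent of $X$, and define the *premium*

$$\pi_T(c):=\sup_{\|X\|\le c}\{\rho(X+c\bar\varepsilon_T)-\rho(X)\}.\tag{1.3}$$

We prove three results, in which $C$ is an absolute constant.

- For every risk-averse $\rho$ and all $T$ and $R$,
$$\pi_T(R/2)\le e_T(R)\le\pi_T(CR).$$
The upper bound is attained deterministically. The lower bound holds even for randomized methods that solve any finite number of problems in each of $T$ rounds.
- The same noise governs individual problems. For $R=1$ and $T\ge2$, a decision $\hat z$ can be found in $T$ calls with
$$\rho(F(\hat z))\le\inf_{z\in S}\rho\big(F(z)+C\ln T\cdot\bar\varepsilon_T\big)+C(T^{-1}\ln T)^2.$$
A variant without logarithms gives error $O(1/T)$ if $\rho$ is Lipschitz in $\mathcal L_1$ and one optimal cost has a bounded density.
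- For every coherent $\rho$, we have $\sqrt T\,e_T(1)\to\rho(G)\in[0,\infty]$, where $G$ is standard normal.

Thus the complexity is determined by the aversion of $\rho$ to small independent risks. Other kinds of nonsmoothness do not affect its order. These are statements about the number of calls: the work between calls is unrestricted, and $C$ is large.

Section 2 describes the model and §3 proves the lower bound. The main construction is in §4, where we combine center-of-gravity cuts in finitely many directions with regularization in all others. The first two results are derived in §5 and the third in §6. Examples are collected in §7.

## 2. Risk-averse functions and the model of computation

**2.1. Convex order.** We write $U\preceq V$ if $\mathbb E[u(U)]\le\mathbb E[u(V)]$ for all convex $u$. Let $\mathscr L$ be the convex set of *minorants* of $\rho$. These are the affine functions $L(X)=\mathbb E[\mu X]-\beta$ such that $\mu$ is a probability density and $L\le\rho$. For a risk-averse function,

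$$\rho=\sup_{L\in\mathscr L}L,\qquad\text{and}\qquad U\preceq V\ \Longrightarrow\ \rho(U)\le\rho(V);\tag{2.1}$$

see Jouini et al. [12] and Föllmer and Schied [7, §4.5]. In particular, conditional expectations do not increase $\rho$, which is the meaning of risk aversion in [22, Definition 5.1]. By (A5), $\rho$ can be applied to bounded variables on any probability space.

Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent fair signs. Noise built from them is independent of the variable to which it is added. We use the following standard facts.

(O1) If $U\preceq aW$ and $V\preceq bW$ with $a,b\ge0$, then $U+V\preceq(a+b)W$, whatever the joint law of $U$ and $V$.

(O2) A sum of at most $n$ martingale differences, each bounded by $a/n$, is $\preceq a\bar\varepsilon_n$.

(O3) If $Y$ is $\mathcal G$-measurable and the conditional law of $W$ given $\mathcal G$ is $\preceq V$, then $Y+W\preceq Y+V$, with $V$ independent of $Y$.

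We also need the comparison

$$\bar\varepsilon_k\preceq\sqrt{6n/k}\;\bar\varepsilon_n,\qquad 1\le k\le n.\tag{2.2}$$

To see it, form $k$ blocks of $m=\lfloor n/k\rfloor\ge n/(2k)$ signs. By Hölder's inequality and the fourth moment, a block sum has mean absolute value at least $\sqrt{m/3}$. Conditioning on the signs of the block sums, with a random sign assigned to zero, gives (2.2).

By convexity, the premium satisfies

$$k\pi_T(c)\le\pi_T(kc),\qquad k\ge1.\tag{2.3}$$

**Lemma 2.1.** *If $\rho$ is risk averse and $n\le T$, then $\pi_n(c)\le5(T/n)\pi_T(5c)$.*

*Proof.* Put $m=\lceil T/n\rceil$. Let $V_1,\dots,V_n$ be independent, each obtained by dividing a sum of $m^2$ signs by $m$ and truncating to $[-1,1]$. Since $\min\{|x|,1\}\ge|x|-x^2/4$, we have $\mathbb E|V_i|\ge1/4$. Hence their average $V$ satisfies $\bar\varepsilon_n\preceq4V$.

Reveal the $nm^2\le4T^2/n$ signs one at a time. The conditional expectations of $V$ form a martingale bounded by one, with increments bounded by $1/(nm)\le1/T$. Divide the increments into at most $5T/n$ consecutive groups of at most $T$. Let $\|X\|\le c$, and pass from $X$ to $X+4cV$ one group at a time. All intermediate variables are bounded by $5c$. By (O2) and (O3), each group raises the risk by at most $\pi_T(5c)$. □

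**2.2. Methods.** A *solver* assigns to each density $\mu$ a minimizer $z$ of (1.2), which is assumed to exist, and reports $z$ and the random variable $F(z)$. A *$T$-step method* knows $\rho$, $R$, and $T$, and learns about $S$ and $F$ only through at most $T$ adaptive calls. It outputs a convex combination $\hat z$ of the reported decisions. We set

$$e_T(R):=\inf_{\text{methods}}\ \sup_{\text{problems, solvers}}\mathbf E[\rho(F(\hat z))-v],$$

where $\mathbf E$ refers to any internal randomization of the method.

A convex combination $Y$ of reported cost variables is called an *attained cost*. The same combination $\hat z$ of decisions satisfies $v\le\rho(F(\hat z))\le\rho(Y)$. Lower bounds on $v$ come from weak duality:

$$L(X)\le v\quad\text{if $L\in\mathscr L$ and $X$ is the cost reported for the density of $L$.}\tag{2.4}$$

## 3. The lower bound

In this section a method may be randomized and may submit any finite list of densities in each of $T$ rounds. The construction combines the independent coins of Freund [8] with the small offsets of Nemirovsky and Yudin [17].

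**Theorem 3.1.** *Let $\rho$ be risk averse, let $c,\eta>0$, and fix a bounded law on $\mathbb R$. For every $T$-round method there are a variable $X$ with this law, a linear problem over a simplex, and a solver, such that $X$ is a feasible cost, $\|F(z)-X\|\le c$ for all $z$, $v\ge\rho(X)-\eta$, and*

$$\mathbf E[\rho(F(\hat z))]\ge\rho(X+c\bar\varepsilon_T)-\eta.$$

*Proof.* Realize $X,\varepsilon_1,\varepsilon_2,\dots$ independently on $\Omega$, and fix $0<\delta<\min\{c,1\}$. For indices $i_1<\dots<i_T$ to be chosen, put

$$X_t:=X+(c-\delta)\varepsilon_{i_t}-\delta\,\frac{T+1-t}{T}\quad(t\le T),\qquad X_{T+1}:=X.$$

Let $F(z)=\sum_tz_tX_t$ on the simplex in $\mathbb R^{T+1}$. The solver returns the optimal vertex of smallest index.

Suppose that $i_1,\dots,i_{t-1}$ have been chosen. Simulate the method, allowing the solver only the vertices $1,\dots,s$ in each round $s<t$. This produces a random finite list of densities for round $t$. For every $\mu\in\mathcal L_1$ we have $\mathbb E[\mu\varepsilon_i]\to0$ as $i\to\infty$. We can therefore choose $i_t$ so that, with probability at least $1-\delta/T$, every density in the list satisfies

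$$|\mathbb E[\mu\varepsilon_i]|<\delta/(2cT)\quad\text{for all }i\ge i_t.$$

For such a density, $\mathbb E[\mu X_s]>\mathbb E[\mu X_t]$ for all $s>t$, however the later indices are chosen.

With probability at least $1-\delta$, the actual run thus coincides with the simulated one, and the last vertex is never reported. On this event,

$$\rho(F(\hat z))\ge\min_\lambda\rho\Big(X+c\sum_{t\le T}\lambda_t\varepsilon_{i_t}\Big)-2\delta=\rho(X+c\bar\varepsilon_T)-2\delta.$$

Here $\lambda$ ranges over probability vectors, and the equality follows from symmetry and convexity. Moreover, conditioning on $X$ gives $\rho(F(z))\ge\rho(X)-\delta$ for every $z$. It remains to take $\delta$ small. □

## 4. A cutting method for the dual problem

Each call excludes some minorants as candidates for a better dual solution. We measure the remaining candidates by integrating over finitely many parameters and minimizing a regularizer over everything else. A different combination of cutting planes and regularization, in finite dimensions, is due to Rodomanov and Nesterov [21].

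**4.1. A central minorant.** Let $\mathscr K\subset\mathbb R^D\times\mathscr L$ be a convex set of pairs $(\theta,L)$ on which $\theta$ and $L(0)$ are bounded. Let $Q\colon\mathscr K\to\mathbb R$ be bounded and convex. For a convex subset $\mathscr K'$, define

$$Z(\mathscr K'):=\int_{\mathbb R^D}\exp\big(-\inf\{Q(\theta,L):(\theta,L)\in\mathscr K'\}\big)\,d\theta,$$

with $\inf\varnothing=+\infty$. The next lemma plays the role of Grünbaum's inequality [10].

**Lemma 4.1.** *Suppose that $Z(\mathscr K)>0$ and that, for some $A>0$ and $\kappa\ge0$,*

$$Q(\theta,L)+Q(\theta,L')-2Q\big(\theta,\tfrac12(L+L')\big)\ge\frac{|L(X)-L'(X)|}{2A}-\kappa\tag{4.1}$$

*whenever $(\theta,L),(\theta,L')\in\mathscr K$ and $\|X\|\le1$. Then there is $\bar L\in\mathscr L$ such that, for every $X$ with $\|X\|\le1$,*

$$Z\big(\mathscr K\cap\{L(X)\ge\bar L(X)+4(\kappa+4)A\}\big)\le0.92\,Z(\mathscr K).$$

*Proof.* The function $\varphi(\theta):=\inf_LQ(\theta,L)$ is convex, and hence continuous on the interior of its domain. Up to a null set, divide that interior into countably many simplices on which $\varphi$ oscillates by at most $1/2$. Choose $1/2$-minimizers at their vertices and interpolate linearly. This gives a measurable selection $(\theta,L_\theta)\in\mathscr K$ with $Q(\theta,L_\theta)\le\varphi(\theta)+1$.

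Let $\nu$ be the probability measure with density proportional to $e^{-\varphi}$, and set $\bar L:=\int L_\theta\,d\nu\in\mathscr L$. Fix $X$, and put $\Gamma(\theta):=L_\theta(X)$ and $\tau:=2(\kappa+4)A$. Applying (4.1) with $L'=L_\theta$ yields

$$|L(X)-\Gamma(\theta)|\ge\tau\quad\Longrightarrow\quad Q(\theta,L)\ge\varphi(\theta)+3.\tag{4.2}$$

Consider the opposite cuts,

$$\zeta(t):=Z(\mathscr K\cap\{L(X)\le t\})/Z(\mathscr K).$$

The infimum in the definition of the numerator is jointly convex in $(\theta,t)$. Marginals of log-concave functions are log-concave (Prékopa [19]), so $\zeta$ is log-concave. The choice of $L_\theta$ and (4.2) give

$$e^{-1}\nu(\Gamma\le t)\le\zeta(t)\le\nu(\Gamma<t+\tau)+e^{-3}.\tag{4.3}$$

The distribution function of $\Gamma$, evaluated at $\Gamma$, is stochastically at least uniform on $[0,1]$. Its logarithm therefore has mean at least $-1$. By Jensen's inequality and the left side of (4.3),

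$$\ln\zeta(\bar L(X))\ge\int\ln\zeta(\Gamma)\,d\nu\ge-2.$$

The right side of (4.3) now shows that $\{\Gamma<\bar L(X)+\tau\}$ has $\nu$-measure at least $e^{-2}-e^{-3}$. On this set, by (4.2), the cut $L(X)\ge\bar L(X)+2\tau$ multiplies the integrand of $Z$ by at most $e^{-3}$. Finally, $1-(1-e^{-3})(e^{-2}-e^{-3})<0.92$. □

**4.2. The regularizer.** Fix $n\ge1$. On the bounded variables of any probability space, define

$$g(W):=\inf\{\lambda>0:\ W-\mathbb EW\preceq\lambda\bar\varepsilon_n\}.$$

By (O1), (O2), and (2.2), this is a finite seminorm. We smooth it by a martingale construction of the kind used by Pisier [18].

**Lemma 4.2.** *There is a function $\Phi$ such that $g\le\Phi\le g+20n$ and*

$$\Phi(W+X)+\Phi(W-X)\le2\Phi(W)+40\quad\text{whenever }\|X\|\le1.$$

*Proof.* Let $M=\sum_{t\le n}\sigma_tX_t$, where $\sigma_1,\dots,\sigma_n$ are auxiliary fair signs and $X_t$ is an element of the unit ball chosen as a function of $\sigma_1,\dots,\sigma_{t-1}$. We first show that

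$$\mathbb E_\sigma[g(M)]\le20n.\tag{4.4}$$

Put $W=M-\mathbb EM$, where $\mathbb E$ integrates over scenarios only. In each scenario, $W$ is a martingale in $\sigma$ with increments bounded by two. Thus $\mathbb E_\sigma e^{sW}\le e^{2ns^2}$, and averaging over a normally distributed $s$ gives $\mathbb E_\sigma e^{W^2/(16n)}\le\sqrt2$. The quantity $\xi:=\mathbb Ee^{W^2/(16n)}\ge1$ therefore satisfies $\mathbb E_\sigma\xi\le\sqrt2$.

For $0<\alpha\le1/2$, write $r_\alpha:=(n\min\{n,\ln(1/\alpha)\})^{1/2}$. On an event $B$ of probability $\alpha$, Jensen's inequality gives

$$\mathbb E[\,|W|\mid B]\le\min\big\{2n,\,4\sqrt{n\ln(\xi/\alpha)}\big\}\le4\xi r_\alpha.$$

On the other hand, let $k=\min\{n,\lfloor\log_2(1/\alpha)\rfloor\}$. Since $P(\bar\varepsilon_k=1)\ge\alpha$, (2.2) shows that the mean of the upper $\alpha$-tail of $n\bar\varepsilon_n$ is at least

$$\sqrt{kn/6}\ge r_\alpha/\sqrt{12}.\tag{4.5}$$

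For centered variables, the convex order is equivalent to comparison of the upper and lower tail means at all levels $\alpha\le1/2$. As $4\sqrt{12}<14$, we get $W\preceq14\xi n\bar\varepsilon_n$, and (4.4) follows.

Now let $\Phi_0:=g$ and

$$\Phi_{k+1}(W):=\sup_{\|X\|\le1}\tfrac12[\Phi_k(W+X)+\Phi_k(W-X)].$$

These functions increase with $k$, and $\Phi_n\le g+20n$ by (4.4). For $\Phi:=n^{-1}\sum_{k<n}\Phi_k$, the second difference in the statement is at most $2(\Phi_n-\Phi_0)/n\le40$. □

**4.3. The improvement step.** Let $c_0:=3+64\cdot344$.

**Theorem 4.1.** *There is an absolute constant $K$ with the following property. Let $\rho$ be risk averse and $R=1$. Suppose that an attained cost $Y$ and a number $\ell\le v$ are known, and that, for an integer $n\ge1$,*

$$h\ge\max\big\{\rho(Y+c_0\bar\varepsilon_n)-\ell,\ \ [\rho(4\varepsilon_1)-\rho(0)]/n^2\big\}.\tag{4.6}$$

*Then at most $Kn$ deterministic calls produce an attained cost $Y'$ and a number $\ell'\le v$ with $\rho(Y')-\ell'\le h/64$.*

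*Proof.* If $h=0$, take $Y'=Y$ and $\ell'=\ell$. Otherwise put $A:=h/(c_0-3)$. Call $L\in\mathscr L$ a *candidate* if $L(Y)\ge\ell$.

*Step 1: Localization.* Divide $[-1,1]$ into at most $3\sqrt n$ intervals of length at most $n^{-1/2}$. Their nonnull preimages under $Y$ form a partition $\Omega_1,\dots,\Omega_d$, which generates an algebra $\mathcal G$. Write $W^\circ:=W-\mathbb E[W\mid\mathcal G]$. Let $g_j$ and $\Phi_j$ be the functions of §4.2 for the conditional probability on $\Omega_j$, and define the seminorms

$$|\mu|_j:=\sup\{\mathbb E[\mu^\circ W\mathbb 1_{\Omega_j}]:g_j(W)\le1\}.$$

We claim that every candidate $L$, with density $\mu$, satisfies

$$\sum_j|\mu|_j\le A,\qquad\|\mu-1\|_1\le(n^2+1)h,\qquad\ell\le L(Y)\le\ell+h.\tag{4.7}$$

The last assertion follows from $L(Y)\le\rho(Y)\le\ell+h$.

For the first, suppose that $g_j(W)\le1$ for all $j$. Since $\|Y^\circ\|\le n^{-1/2}$, (O2) and (2.2) give $Y^\circ\preceq3\bar\varepsilon_n$ conditionally on $\mathcal G$. By (O1) and (O3),

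$$\rho(Y+(c_0-3)W^\circ)\le\rho(\mathbb E[Y\mid\mathcal G]+c_0\bar\varepsilon_n)\le\rho(Y+c_0\bar\varepsilon_n)\le\ell+h.$$

As $L\le\rho$ and $L(Y)\ge\ell$, we obtain $\mathbb E[\mu^\circ W]=\mathbb E[\mu W^\circ]\le A$. Maximizing separately on each cell proves the first assertion.

For the second, let $\|X\|\le1$. By (O2),

$$\mathbb E[\mu X]\le\rho(Y+X)-\ell\le\mathbb EX+\mathbb EY+\rho(4\varepsilon_1)-\ell.$$

Also $\mathbb EY+\rho(0)\le\rho(Y)\le\ell+h$. Hence $\mathbb E[(\mu-1)X]\le(n^2+1)h$ by (4.6).

*Step 2: The potential.* For a candidate $L$, put

$$x(L):=\big(\mathbb E[\mu\mathbb 1_{\Omega_1}],\dots,\mathbb E[\mu\mathbb 1_{\Omega_d}],\,L(Y)\big)\in\mathbb R^{d+1}.$$

Let $\mathscr K_0$ consist of the pairs $(\theta,L)$ in which $L$ is a candidate and $\theta=(x,a)\in\mathbb R^{d+1}\times\mathbb R^d$ satisfies

$$\|x-x(L)\|_1\le A,\qquad a_j\ge|\mu|_j\ \text{ for all }j,\qquad\sum_ja_j\le2A.$$

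This set is convex. On it define

$$Q(\theta,L):=\frac1A\sup_{W\in\mathcal L_\infty}\Big\{\mathbb E[\mu^\circ W]-\sum_ja_j\Phi_j(W)\Big\}.$$

The function $Q$ is jointly convex, being a supremum of linear functions. We have $Q\le0$ because $\Phi_j\ge g_j$, and taking $W=0$ gives $Q\ge-40n$.

Let $(\theta,L)$ and $(\theta,L')$ belong to $\mathscr K_0$, with densities $\mu$ and $\mu'$. Insert $W+U$ and $W-U$, with $\|U\|\le1$, in the two suprema. Lemma 4.2 gives

$$Q(\theta,L)+Q(\theta,L')-2Q\big(\theta,\tfrac12(L+L')\big)\ge\|(\mu-\mu')^\circ\|_1/A-80.$$

Furthermore, $L(X)=L(Y)+\mathbb E[\mu(X-Y)]$ and $\|x(L)-x(L')\|_1\le2A$. Therefore

$$|L(X)-L'(X)|\le4A+2\|(\mu-\mu')^\circ\|_1\quad\text{for }\|X\|\le1.$$

Thus (4.1) holds with $\kappa=82$ on $\mathscr K_0$, and on all of its convex subsets.

*Step 3: The cuts.* As long as $Z(\mathscr K_{t-1})>0$, let $\bar L_t$ be the minorant that Lemma 4.1 provides for $\mathscr K_{t-1}$. Submit its density, receive the cost $X_t$, and set

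$$\mathscr K_t:=\mathscr K_{t-1}\cap\{L(X_t)\ge\bar L_t(X_t)+344A\}.$$

Then $Z(\mathscr K_t)\le0.92^tZ(\mathscr K_0)$.

Let $V_0$ be the volume of the product of an $\ell_1$-ball of radius $A$ in $\mathbb R^{d+1}$ and the simplex $\{a\ge0:\sum_ja_j\le A\}$. If some candidate survives the first $t$ cuts, then by (4.7) its admissible parameters $\theta$ contain a translate of this product. Since $Q\le0$, it follows that $Z(\mathscr K_t)\ge V_0$. Again by (4.7), all admissible $x$ lie in one $\ell_1$-ball of radius $3c_0n^2A$. Hence

$$Z(\mathscr K_0)\le e^{40n}(3c_0n^2)^{d+1}2^dV_0.$$

As $d\le3\sqrt n$, no candidate survives $Kn$ cuts, for an absolute constant $K$. Likewise, none survives if the process stops earlier with $Z=0$.

*Step 4: The primal solution.* Put $\ell':=\max\{\ell,\max_t\bar L_t(X_t)\}$. By (2.4), $\ell'\le v$. Every $L\in\mathscr L$ either fails to be a candidate or violates a cut, so

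$$\min\{L(Y),L(X_1),L(X_2),\dots\}\le\ell'+344A.$$

By (2.1) and the minimax theorem, some convex combination $Y'$ of $Y,X_1,X_2,\dots$ satisfies $\rho(Y')\le\ell'+344A=\ell'+h/64$. □

## 5. Optimal rates

We normalize $\rho(0)=0$, so that the expectation is a minorant. Every method in this section first submits $\mu=1$. It receives a cost $Y_0$ and sets $\ell_0:=\mathbb EY_0\le v$. The letter $C$ denotes absolute constants.

**5.1. The worst case.**

**Theorem 5.1.** *For every risk-averse $\rho$, every $T\ge1$, and every $R>0$,*

$$\pi_T(R/2)\le e_T(R)\le\pi_T(CR).$$

*The upper bound is attained by a deterministic method. If $\rho$ is coherent, then $R\rho(\bar\varepsilon_T)\le e_T(R)\le CR\rho(\bar\varepsilon_T)$.*

*Proof.* The lower bounds follow from Theorem 3.1, with $c=R/2$ in general, and with $X=0$ and $c=R$ in the coherent case. In the latter case subadditivity gives $\pi_T(c)=c\rho(\bar\varepsilon_T)$.

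For the upper bound, replacing $\rho$ by $\rho(R\,\cdot)/R$ reduces the claim to $R=1$. Put $p:=\pi_T(5c_0)$ and $H_j:=\rho(Y_j)-\ell_j$. By (O2) and Lemma 2.1,

$$H_0\le\rho(4\varepsilon_1)\le\pi_1(c_0)\le5Tp.$$

Let $J\ge0$ be the largest integer with $1+K\sum_{j<J}4^j\le T$. Then $T\le3K4^J$. For $j<J$, obtain $(Y_{j+1},\ell_{j+1})$ from $(Y_j,\ell_j)$ by Theorem 4.1 with $n=4^j$. Lemma 2.1 shows that $h=H_j+10Tp/4^j$ satisfies (4.6). By induction, $H_j\le5Tp/4^j$. The final error is at most $H_J\le15Kp$, which is at most $\pi_T(75Kc_0)$ by (2.3). □

**5.2. Individual problems.** The supremum in (1.3) ignores the cost distributions that actually occur in a given problem. To take them into account, define

$$v(c):=\inf_{z\in S}\rho(F(z)+c\bar\varepsilon_T),\qquad\text{so that }v(0)=v.$$

The methods below need no knowledge of this function.

**Theorem 5.2.** *Let $\rho$ be risk averse, $R=1$, and $T\ge2$. For each of the following inequalities there is a deterministic $T$-step method that satisfies it on every problem:*

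(i) $\displaystyle\rho(F(\hat z))-v\le\sup_{s\ge1}s^{-4}[v(Cs)-v]+CT^{-2}$;

(ii) $\displaystyle\rho(F(\hat z))\le v(C\ln T)+C(T^{-1}\ln T)^2$.

*Proof.* The error never exceeds two, so we may assume that $T$ is larger than an absolute constant. Choose positive integers $n_0,\dots,n_{J-1}$ with $1+2K\sum_jn_j\le T$. Let $N_j$ be the sum of independent copies of $c_0\bar\varepsilon_{n_i}$ over $j\le i<J$, so that $N_J=0$. Put

$$v_j:=\inf_{z\in S}\rho(F(z)+N_j)\ge v,\qquad H_j:=\rho(Y_j+N_j)-\ell_j.$$

Initially, $H_0\le2+c_0J$.

In phase $j$ we apply Theorem 4.1 twice. Both applications start from $(Y_j,\ell_j)$, with $n=n_j$ and $h=H_j+4n_j^{-2}$. The first is to the risk-averse function $\rho(\cdot+N_{j+1})$. It gives an attained cost $Y_{j+1}$ with

$$\rho(Y_{j+1}+N_{j+1})\le v_{j+1}+h/64.$$

The second is to $\rho$ itself, and gives $\ell_{j+1}\in[v-h/64,\,v]$. Condition (4.6) holds in both cases, because independent centered noise does not decrease the risk. Consequently,

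$$H_{j+1}\le v_{j+1}-v+(H_j+4n_j^{-2})/32.$$

Since $v_J=v$, the error of the decision corresponding to $Y_J$ is at most

$$H_J\le\sum_{j=1}^{J-1}32^{j-J}(v_j-v)+4\sum_{j=0}^{J-1}32^{j-J}n_j^{-2}+32^{-J}(2+c_0J).\tag{5.1}$$

For (i), take $n_j=4^j$ and $J$ as large as possible, so that $T\le C4^J$. By (2.2) and (O1), $N_j\preceq C2^{J-j}\bar\varepsilon_T$. Thus $v_j-v$ is at most $16^{J-j}$ times the supremum in (i), and the first sum in (5.1) is at most that supremum. The remaining terms are $O(16^{-J})=O(T^{-2})$.

For (ii), take $J=\lceil\ln T\rceil$ and $n_j=n:=\lfloor(T-1)/(2KJ)\rfloor$. By (O2), $N_j\preceq(c_0T/n)\bar\varepsilon_T\preceq C\ln T\cdot\bar\varepsilon_T$. Substitution in (5.1) completes the proof. □

Theorem 3.1 shows that, for each bounded law of an almost optimal cost, an error equal to its premium for $c\bar\varepsilon_T$ cannot be avoided when costs may deviate from it by $c$. For fixed $c$, part (ii) matches this up to a logarithm in the amplitude of the noise and the stated remainder. Part (i) removes the logarithm when the premium grows at most like the fourth power of the amplitude.

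**Corollary 5.1.** *Suppose that $\rho$ is risk averse and $\Lambda$-Lipschitz in the $\mathcal L_1$ norm, that $R=1$, and that some optimal cost $X$ has a Lebesgue density bounded by $M$. Then the method of Theorem 5.2*(i) *has error at most $C\Lambda M/T$.*

*Proof.* Let $N$ be bounded, centered, and independent of $X$. The function $q\mapsto\mathbb E[X-q]_+$ has an $M$-Lipschitz derivative. Hence

$$\mathbb E[X+N-q]_+\le\mathbb E[X-q]_++\delta,\qquad\delta:=\tfrac12M\operatorname{Var}N.$$

It follows that the upper tail integrals $I_W(p):=\inf_q\{pq+\mathbb E[W-q]_+\}$ satisfy $I_{X+N}\le I_X+\delta$.

The density $\mu$ of any $L\in\mathscr L$ is bounded by $\Lambda$. If $W$ has the law of $X+N$, then

$$\mathbb E[\mu W]\le\int_0^\Lambda I_W(P(\mu>t))\,dt\le\mathbb E[\mu X']+\Lambda\delta,$$

where $X'$ is a copy of $X$ comonotone with $\mu$. Thus $L(W)\le\rho(X)+\Lambda\delta$, and (2.1) gives $v(c)-v\le\Lambda Mc^2/(2T)$. Apply Theorem 5.2(i), noting that $\Lambda\ge1$ and $M\ge1/2$. □

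## 6. The sharp constant for coherent risk functions

A *distortion* is a continuous, concave, nondecreasing function $\psi$ on $[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$. It defines the coherent function

$$\rho_\psi(X):=\int_0^\infty\psi(P(X>x))\,dx-\int_{-\infty}^0[1-\psi(P(X>x))]\,dx.$$

This expression is affine in $\psi$ and concave in the law of $X$. It extends to integrable $X$, with values in $(-\infty,\infty]$, and remains monotone in the convex order.

If $\rho$ is coherent, then $\rho=\sup_{\psi\in\mathscr D}\rho_\psi$, where $\mathscr D$ is the convex set of distortions with $\rho_\psi\le\rho$ (Kusuoka [14]). For a standard normal $G$ we put $\rho(G):=\sup_{\psi\in\mathscr D}\rho_\psi(G)$.

**Theorem 6.1.** *For every coherent $\rho$,*

$$\lim_{T\to\infty}\sqrt T\,e_T(1)=\rho(G)\in[0,\infty].$$

For a single distortion, the same constant occurs in the maximal variation of martingales (Mertens and Zamir [16], De Meyer [6]). The difficulty here is to treat all of $\mathscr D$ with one call per step and no loss in the constant. We need three lemmas.

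**Lemma 6.1.** *Fix $\eta>0$. For all sufficiently large $T$, every sum $M$ of $T$ martingale differences, each conditionally supported in an interval of length two, satisfies $M\preceq(1+\eta)\sqrt T\,G$.*

*Proof.* Both variables are centered and the class of such $M$ is symmetric. It therefore suffices to compare the expectations of $[\,\cdot-x]_+$ for $x\ge0$. Hoeffding's inequality gives

$$P(M/\sqrt T>y)\le e^{-y^2/2}\le P((1+\eta)G>y)$$

for $y\ge x_0(\eta)$. This settles the range $x\ge x_0$.

The increments are bounded by two and have conditional variances at most one. Replacing them one at a time by standard normal variables gives

$$\mathbb Ef(M/\sqrt T)\le\mathbb Ef(G)+C\sup|f'''|/\sqrt T$$

for smooth convex $f$. After smoothing, we get $\mathbb E[M/\sqrt T-x]_+\le\mathbb E[G-x]_++o(1)$, uniformly in $x$ and $M$. On $[0,x_0]$, the difference $\mathbb E[(1+\eta)G-x]_+-\mathbb E[G-x]_+$ has a positive minimum. This settles the remaining range. □

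The next proof uses the backward recursion of minimax online learning; see Rakhlin et al. [20].

**Lemma 6.2.** *Let $\eta$ and $T$ be as in Lemma 6.1, and let $\psi$ be a distortion. There is a rule that selects a density $\mu_t$ from $X_1,\dots,X_{t-1}$, with $\mathbb E[\mu_t\,\cdot]\le\rho_\psi$, such that*

$$\rho_\psi\Big(\sum_{t\le k}X_t\Big)\le\sum_{t\le k}\mathbb E[\mu_tX_t]+(1+\eta)\sqrt T\rho_\psi(G)$$

*for all $k\le T$ and all sequences with $\|X_t\|\le1$.*

*Proof.* Put $\Psi_0:=\rho_\psi$ and

$$\Psi_k(Y):=\sup\sum_ip_i\Psi_{k-1}(Y+U_i-\bar U),$$

where the supremum is over finite convex combinations $\bar U=\sum_ip_iU_i$ of points of the unit ball. By induction, $\Psi_k\ge\rho_\psi$ and $\Psi_k(Y+U)\le\Psi_k(Y)+\rho_\psi(U)$.

Unfolding the recursion expresses $\Psi_T(0)$ as a supremum of averages of $\rho_\psi(M)$, where in each scenario $M$ is a martingale of the kind in Lemma 6.1. By concavity in the law, such an average is at most the risk of the mixed law. Thus $\Psi_T(0)\le(1+\eta)\sqrt T\rho_\psi(G)$.

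Fix $Y$ and $k\ge1$. On the unit ball, the function $H(U):=\Psi_{k-1}(Y+U)-\Psi_k(Y)$ satisfies $\sum_ip_iH(U_i)\le\rho_\psi(\bar U)$. Separating the convex hull of its hypograph from the open strict epigraph of $\rho_\psi$, we obtain a continuous affine function between $H$ and $\rho_\psi$. By homogeneity, its linear part also lies between them. That linear part is positive and normalized. It is given by a density $\mu$, because $\rho_\psi(\mathbb 1_B)=\psi(P(B))\to0$ as $P(B)\to0$. Hence

$$\Psi_{k-1}(Y+U)\le\Psi_k(Y)+\mathbb E[\mu U]\quad\text{for }\|U\|\le1.$$

At step $t$, use this density with $Y=\sum_{s<t}X_s$ and $k=T-t+1$, and sum the inequalities. □

**Lemma 6.3.** *If $\rho(G)<\infty$, then as $\delta\downarrow0$ the set $\mathscr D$ has a $2\delta$-net in the uniform norm with $\exp(o(1/\delta))$ elements, all belonging to $\mathscr D$.*

*Proof.* Let $q(p)$ be the upper $p$-quantile of $G$, so that $\rho_\psi(G)=\int_0^1q\,d\psi$. The slope of $\psi$ on $[1/2,1]$ is at most two. Hence $q(p)\psi(p)\le\rho(G)+1$ for $p<1/2$, and

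$$\psi(p)=O\big((\ln(1/p))^{-1/2}\big)\quad\text{uniformly on }\mathscr D.\tag{6.1}$$

Let $k=\lceil\ln^4(1/\delta)\rceil$ and $p_0=2^{-k}$. On each of the $k$ dyadic intervals in $[p_0,1]$, rescaled to unit length, $\psi$ is concave, bounded by one, and $1$-Lipschitz. Such functions have metric entropy $O(\delta^{-1/2})$ (Bronshtein [4]). The total for $[p_0,1]$ is $O(k\delta^{-1/2})$.

On $[0,p_0]$, use the points $p_j=p_0(1+\delta)^{-j}$, $0\le j\le J$. By (6.1), some $J=O(\delta^{-3})$ ensures $\psi(p_J)\le\delta$. Concavity gives $\psi(p_j)-\psi(p_{j+1})\le\delta$. Therefore the integers $\lfloor\psi(p_j)/\delta\rfloor$ determine $\psi$ on $[0,p_0]$ to within $2\delta$. They form a nonincreasing sequence bounded by $b=O(\delta^{-1}\ln^{-2}(1/\delta))$. There are at most $(J+2)^b=\exp(o(1/\delta))$ such sequences. □

*Proof of Theorem 6.1.* By Theorem 5.1, $\sqrt T\,e_T(1)\ge\rho_\psi(\sqrt T\bar\varepsilon_T)$ for each $\psi\in\mathscr D$. The central limit theorem and Fatou's lemma bound the lower limit by $\rho_\psi(G)$. The integral over the negative half-line converges by domination, because $1-\psi(p)\le1-p$. This proves the lower bound.

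Now suppose that $a:=\rho(G)<\infty$, and fix $0<\eta<1/4$. Take the net $\psi_1,\dots,\psi_m$ of Lemma 6.3 for $\delta=\eta/\sqrt T$. Then $\ln m=o(\sqrt T)$. Put

$$B:=(1+\eta)a\sqrt T,\qquad r:=\frac{(1+\eta)a+\eta}{(1-2\eta)\sqrt T},$$

and let $T$ be large enough that $r\le1$.

We run one copy of the rule of Lemma 6.2 for each $\psi_k$, and allow the copies to ignore unfavorable answers. At step $t$, copy $k$ proposes a density $\mu_{kt}$. Submit

$$\mu_t:=\sum_kp_{kt}\mu_{kt},\qquad p_{kt}\propto\exp\Big(-\eta\sum_{s<t}\gamma_{ks}\Big),\qquad\sum_kp_{kt}=1.$$

On receiving $X_t$, define

$$\gamma_{kt}:=\big[r+\mathbb E[\mu_tX_t]-\mathbb E[\mu_{kt}X_t]\big]_+\in[0,3].$$

Pass $X_t$ to copy $k$ only if $\gamma_{kt}>0$, and let $I_k$ be the set of these steps.

We have $\sum_kp_{kt}\gamma_{kt}\ge r$, and $e^{-\eta x}\le1-\eta(1-2\eta)x$ on $[0,3]$. As in the analysis of exponential weights by Freund and Schapire [9], it follows that

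$$\sum_k\exp\Big(-\eta\sum_{t\le T}\gamma_{kt}\Big)\le m\,e^{-\eta(1-2\eta)Tr}.$$

Hence, for large $T$ and every $k$,

$$\sum_t\gamma_{kt}\ge B+\eta\sqrt T-\eta^{-1}\ln m>B.$$

In particular, $I_k$ is nonempty. By (2.4), $\mathbb E[\mu_tX_t]\le v$. Lemma 6.2 now gives

$$\rho_{\psi_k}\Big(\sum_{t\in I_k}X_t\Big)\le\sum_{t\in I_k}\big(r+\mathbb E[\mu_tX_t]-\gamma_{kt}\big)+B\le|I_k|(v+r).$$

So each $\psi_k$ has its own attained cost of risk at most $v+r$. On the unit ball, $|\rho_\psi-\rho_{\psi'}|\le2\sup|\psi-\psi'|$. Since $\mathscr D$ is convex, the minimax theorem yields

$$\min_\lambda\rho\Big(\sum_t\lambda_tX_t\Big)=\sup_{\psi\in\mathscr D}\min_\lambda\rho_\psi\Big(\sum_t\lambda_tX_t\Big)\le v+r+4\delta,$$

where $\lambda$ ranges over probability vectors. Output the decision given by a minimizing $\lambda$. Letting $T\to\infty$ and then $\eta\downarrow0$ completes the proof. □

## 7. Examples

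**Example 7.1 (Conditional Value at Risk).** Let $\rho(X)$ be the mean of the upper $\alpha$-tail of $X$, with $\alpha\le1/2$. By Theorem 5.1, (4.5), and Hoeffding's inequality, $e_T(1)$ is of order $\min\{1,\sqrt{\ln(1/\alpha)/T}\}$. This recovers the order known from boosting. Theorem 6.1 gives the exact asymptotics

$$e_T(1)\sim\frac{e^{-q(\alpha)^2/2}}{\alpha\sqrt{2\pi T}},$$

where $q(\alpha)$ is the upper normal quantile. If an optimal cost has a density bounded by $M$, Corollary 5.1 improves the error to $CM/(\alpha T)$. Nothing is assumed about the distributions of the other costs.

**Example 7.2 (Mean-Semideviation).** Let $\rho(X)=\mathbb EX+c\,\|[X-\mathbb EX]_+\|_p$, with $0<c\le1$ and $1\le p<\infty$, as in [22, Example 4.2]. Then $e_T(1)\sim c\,\|[G]_+\|_p/\sqrt T$. The number of calls needed for error $\varepsilon$ is asymptotically $c^2/(2\pi\varepsilon^2)$ for $p=1$, and $c^2/(2\varepsilon^2)$ for $p=2$.

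**Example 7.3 (Suprema of Entropic Functions).** For $\rho_\theta(X)=\theta^{-1}\ln\mathbb Ee^{\theta X}$, the premium is

$$\pi_T(c)=\frac T\theta\ln\cosh\frac{\theta c}T.$$

Thus $e_T(R)$ is of order $\min\{R,\theta R^2/T\}$. Now let $\rho=\sup_{0<\theta\le\theta_0}\{\rho_\theta-\beta(\theta)\}$, with an arbitrary nonnegative function $\beta$. This risk function need not be differentiable. Its premium is nevertheless at most $\theta_0c^2/(2T)$, and Theorem 5.1 gives $e_T(R)\le C\theta_0R^2/T$.

**Example 7.4 (Sensitivity to Rare Events).** Let $\psi(p)=(1+\frac12\ln(1/p))^{-\gamma}$, with $0<\gamma<1/2$. Hoeffding's inequality gives $\rho_\psi(\bar\varepsilon_T)=O(T^{-\gamma})$, while $\rho_\psi(\bar\varepsilon_T)\ge\psi(2^{-T})-T^{-1/2}$. Hence $e_T(1)$ is of order $T^{-\gamma}$. For the essential supremum, $\rho(\bar\varepsilon_T)=1$ for all $T$, so no finite number of risk-neutral problems guarantees an error below one.
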